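# Generalized Covering Radii of Doubly Transitive Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized covering radius $R_t$ of a linear code counts the stored symbols that must be read in order to answer $t$ linear queries together. We show that symmetry alone forces it to be nearly as small as counting allows. Let $C$ be a doubly transitive linear code of length $n$ over $\mathbb F_q$ with redundancy $2\le\rho<n$, and let $\sigma=\rho/\log_q(n/\rho)$. We prove that $R_t(C)=\Theta(\min\{\rho,t\sigma\})$ for every $t$, with absolute constants. We also prove that $R_t(C)\le(1+\epsilon)t\sigma$ once $t$ exceeds a threshold which depends only on $\epsilon$. Hence these codes asymptotically meet the ball-covering bound when $t\to\infty$ and $t=o(\log_q(n/\rho))$. The results apply to Reed-Muller codes, and to extended primitive narrow-sense BCH codes with designed distance far beyond the range of the Weil bound. The proofs do not give an efficient covering algorithm.

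## I. Introduction

A database of $\rho$ symbols can be stored as $n$ linear combinations, given by the columns of a parity-check matrix. The covering radius of the code is then the number of stored symbols needed to answer a worst-case linear query [1]. Elimelech, Firer and Schwartz [2] introduced the generalized covering radius $R_t$, which plays the same role for a batch of $t$ queries.

Two bounds hold for every linear code. Reading a basis gives $R_t\le\rho$. Counting gives the ball-covering bound, which for fixed $q,t$ and rate tending to one is
$$R_t\ge(1-o(1))\,t\sigma,\qquad \sigma=\frac{\rho}{\log_q(n/\rho)}.$$
For fixed $t$ and fixed normalized radius, codes that asymptotically meet the ball-covering bound exist by the probabilistic method [3].

Less is known for the classical families. For high-rate Reed-Muller codes, the bounds of Cohen and Litsyn [4] and of Elimelech, Wei and Schwartz [5] leave an unbounded ratio. For binary $e$-error-correcting BCH codes, nearly exact results were recently obtained by point counting on varieties [6], [7], when the length is very large in terms of $e$ and $t$.

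Langton and Raviv [8], extending a bound of Janwa and Lal [9], treated many families at once through a shared structural property. For codes satisfying the chain condition, with generalized Hamming weights $d_i$, they proved
$$R_t\le\mu_t=n-\sum_{i=1}^k\Big\lceil\frac{d_i-d_{i-1}}{q^t}\Big\rceil,$$
and gave a covering algorithm which achieves this radius. However, $\lceil g/q^t\rceil\le1+(g-1)/q^t$ for every integer $g\ge1$, so $\mu_t\ge(1-q^{-t})\rho$. This bound therefore never gains the logarithmic factor.

In this paper we show that another property of the classical families, double transitivity, always gains it. For every doubly transitive code with $2\le\rho<n$ we prove the following.

1. For all $q$ and $t$ we have $R_t=\Theta(\min\{\rho,t\sigma\})$, with absolute constants (Corollary 2).
2. As the rate tends to one, the average distance of a word from the code is at most $(2+o(1))\sigma+1$, and $R_t$ is at most $t+1$ times this quantity (Theorem 2). The constant $2$ for the average distance is best possible.
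3. For every $\epsilon>0$ and $t\ge t_0(\epsilon)$ we have $R_t\le(1+\epsilon)t\sigma$ (Theorem 3). The threshold does not depend on the code or on the field.

Thus, over a fixed field and at rate close enough to one, batches of bounded size already bring the access cost per query within a factor $1+\epsilon$ of the optimum. Unlike the bound of [8], these results are existential. Also, when $t$ is large and comparable to $\log_q(n/\rho)$, they determine $R_t$ only up to a factor of at most $2+o(1)$.

All three results follow from one entropy inequality (Theorem 1), which compares two noisy observations of a random syndrome with a single one. Several ingredients have precedents. Double transitivity is used in the capacity proofs [10], [11], and combining two observations is central to [11]. Lemma 5 is a standard consequence of symmetry, in the spirit of [12]. Our use of penalized entropy maximizers is inspired by [13], and entropy growth under addition of independent copies is used for Reed-Muller codes in [14]. The factor $2$ was suggested by Zak's theory of secant defects [15].

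## II. Preliminaries

### A. The Generalized Covering Radius

Let $C$ be an $[n,k]$ code over $\mathbb F_q$, and assume throughout that $\rho=n-k$ satisfies $2\le\rho<n$. Let $V=\mathbb F_q^n/C$ be the space of syndromes, and let $h_x\in V$ be the image of the $x$-th unit vector. Put
$$\ell=\ln(n/\rho),\qquad\sigma=\frac{\rho\ln q}{\ell},\qquad\text{so that}\quad\ln|V|=\sigma\ell .$$

**Definition 1** ([2])**.** For $v\in V^t$, let $\|v\|$ be the least size of a set $A\subseteq[n]$ such that all $t$ components of $v$ lie in $\operatorname{span}\{h_x:x\in A\}$. The $t$-th generalized covering radius is $R_t=\max_{v\in V^t}\|v\|$.

We write $\bar R_t$ for the average of $\|v\|$ over $V^t$. For $\alpha\in\mathbb F_q^t$ we write $\alpha h_x=(\alpha_1h_x,\dots,\alpha_th_x)$, so that $\|\alpha h_x\|\le1$. Both $\|v\pm v'\|$ and $\|(v,v')\|$ are at most $\|v\|+\|v'\|$, and $\|(v,\dots,v)\|=\|v\|$. Moreover, $R_t$ is nondecreasing in $t$, and $R_t\le\rho$.

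We use the following form of the ball-covering bound [5, Lemma 7].

**Lemma 1.** *Every linear code satisfies*
$$R_t\ge\frac{\rho\, t\ln q}{t\ln q+\ell+\ln(\ell+1)+3}.$$

*Proof.* Let $R=R_t$, $u=t\ln q$ and $x=R/\rho\in(0,1]$. Counting gives $q^{t\rho}\le\binom nRq^{tR}\le(enq^t/R)^R$. Hence $u\le\varphi(x)$, where $\varphi(x)=x(u+\ell+1-\ln x)$ is strictly increasing on $(0,1]$.

Let $x_0=u/(u+\ell+\ln(\ell+1)+3)$. Then $1/x_0\le1+(2\ell+3)/\ln2\le e^2(\ell+1)$, so $\varphi(x_0)\le u$. Therefore $x\ge x_0$. ∎

The next lemma passes from the average case to the worst case. It uses a common set of coordinates for all queries, as is done in [6], [7].

**Lemma 2.** *For all $j,T\ge1$ we have $R_{jT}\le(j+1)\bar R_T$.*

*Proof.* Let $v_1,\dots,v_j\in V^T$, and let $Z$ be uniform on $V^T$. Then $\|(v_1,\dots,v_j)\|\le\|Z\|+\sum_i\|v_i-Z\|$. Take expectations. ∎

### B. Doubly Transitive Codes

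**Definition 2.** The code $C$ is *doubly transitive* if the group $G$ of coordinate permutations which preserve $C$ is transitive on ordered pairs of distinct coordinates.

From now on $C$ is doubly transitive, unless stated otherwise. The group $G$ acts linearly on $V$ by $gh_x=h_{gx}$. It acts componentwise on $V^t$ and preserves $\|\cdot\|$. A distribution on $V^t$ is *invariant* if $G$ preserves it.

The vectors $h_x$ are distinct. Indeed, if two were equal then all would be, contradicting $\rho\ge2$. Hence $q^\rho\ge n$, and so
$$\sigma\ge1.\tag{1}$$
We let $V_0=\operatorname{span}\{h_x-h_y:x,y\in[n]\}$, an invariant subspace of dimension at least $\rho-1$.

### C. Entropy

Entropy and mutual information are measured in nats. For $u=(u_1,\dots,u_b)\in(V^T)^b$ and $w\in V^T$, write $u\oplus w=(u_1+w,\dots,u_b+w)$.

**Definition 3.** Let $U$ be a random vector in $V^{bT}$, and let $W$ be uniform on $V_0^T$ and independent of $U$. Define
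$$I_T(U)=I(W;U\oplus W)=H(U\oplus W)-H(U).$$
When $b=1$ we call this quantity the *deficiency* of $U$, and denote it by $D(U)$.

Note that $0\le I_T(U)\le T\sigma\ell$. We use two standard inequalities.

* *The Donsker-Varadhan inequality.* If $Y$ has the law of $X$ and is independent of $O$, and $\Gamma\ge0$, then $I(X;O)\ge\mathbb E\ln\Gamma(O,X)-\ln\mathbb E\,\Gamma(O,Y)$.
* *Marton's inequality* [16]. If a distribution on a finite product $\Sigma^N$ has relative entropy $\Delta$ from the uniform one, then the two can be coupled with expected Hamming distance at most $\sqrt{N\Delta/2}$.

**Lemma 3.** *Every random vector $U$ in $V^t$ satisfies*
$$\bar R_t\le\mathbb E\|U\|+1+\sqrt{\rho D(U)/2}.$$

*Proof.* A basis $h_{x_1},\dots,h_{x_\rho}$ of $V$ identifies $V^t$ with $(\mathbb F_q^t)^\rho$. Let $\pi$ delete the first of these $\rho$ coordinates. Since $h_{x_i}-h_{x_1}\in V_0$, the image $\pi W$ of a uniform $W\in V_0^t$ is uniform. Hence the relative entropy of $\pi U$ from the uniform distribution equals $I(\pi W;\pi U+\pi W)\le D(U)$.

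By Marton's inequality, $U$ can be coupled with a uniform $Z\in V^t$ so that $\pi U$ and $\pi Z$ differ in at most $\sqrt{\rho D(U)/2}$ coordinates on average. The deleted coordinate adds at most $1$ to $\|Z-U\|$. ∎

## III. An entropy inequality

We will bound $I_T(U,U')$ from below for independent $U$ and $U'$. To this end we replace $W$ by a sum of random columns, and add these columns one at a time.

### A. Sums of random columns

In this section $X_1,X_2,\dots$ are uniform on $[n]$, and independent of each other and of $U$, $U'$ and $W$.

**Lemma 4.** *Let $M=\lceil2\rho(T\ln q+\ell)\rceil$. There exist $\alpha_1,\dots,\alpha_M\in\mathbb F_q^T$ such that $S=\sum_{i=1}^M\alpha_ih_{X_i}$ satisfies $D(S)\le\rho^2/n$.*

*Proof.* Let $X_1',X_2',\dots$ be an independent copy of the sequence. Let $E_j$ be the span of $h_{X_i}-h_{X_i'}$ for $i\le j$, and let $c_j$ be its codimension in $V_0$.

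Fix a basis of $V_0$ consisting of differences $h_x-h_y$, and a subspace $E\subseteq V_0$ of codimension $c$. Every image of the basis under $G$ has at least $c$ vectors outside $E$. Averaging over $G$ shows that $h_x-h_y\notin E$ for at least a $c/\rho$ fraction of the pairs $x\ne y$. Therefore, given the past, $c_{j+1}=c_j-1$ with probability at least $c_j/(2\rho)$. For $u\ge0$, Bernoulli's inequality gives
$$\mathbb E\big[(1+u)^{c_{j+1}}\mid E_j\big]\le(1+u)^{c_j}\Big(1-\frac{c_j}{2\rho}\cdot\frac u{1+u}\Big)\le\Big(1+u\big(1-\tfrac1{2\rho}\big)\Big)^{c_j}.$$
Iterating this from $u=q^T-1$, and using $c_0\le\rho$, we obtain
$$\ln\mathbb E\,q^{Tc_M}\le\rho\,q^Te^{-M/(2\rho)}\le\rho^2/n .$$

Now choose the $\alpha_i$ independently and uniformly, and let $S'=\sum_i\alpha_ih_{X'_i}$. Given all $X_i$ and $X_i'$, the difference $S-S'$ is uniform on $E_M^T$. Hence some fixed choice of the $\alpha_i$ has $\Pr[S=S']\le|V_0|^{-T}\,\mathbb E\,q^{Tc_M}$. For this choice,
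$$H(S)\ge-\ln\Pr[S=S']\ge T\ln|V_0|-\rho^2/n .$$
Finally, $S$ lies in a fixed coset of $V_0^T$, so $H(S+W)=T\ln|V_0|$. ∎

### B. Smooth distributions

**Definition 4.** A random vector $U\in V^t$ with law $\mu$ is *$F$-smooth* if $\mu$ is invariant and there is a probability distribution $\nu$ on $V^t$ such that
$$\mu(v-\alpha h_x)\le F\nu(v)\qquad\text{for all }v\in V^t,\ \alpha\in\mathbb F_q^t,\ x\in[n].$$

Necessarily $F\ge1$. The following properties are immediate.

* **(S1)** The uniform distribution on the ball $B_j=\{v\in V^t:\|v\|\le j\}$ is $|B_{j+1}|/|B_j|$-smooth. Take $\nu$ uniform on $B_{j+1}$.
* **(S2)** Adding an independent invariant vector preserves $F$-smoothness. Convolve $\nu$ with its law.
* **(S3)** If $U$ is $F$-smooth, $U'$ is $F'$-smooth, and they are independent, then $(U,U')$ is $FF'$-smooth.

**Lemma 5.** *Let $U$ be $F$-smooth, let $X$ be uniform on $[n]$ and independent of $U$, and fix $\alpha$. Put $O=U+\alpha h_X$ and $f(v,x)=n\Pr[X=x\mid O=v]$.*

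*(a) For every $y\in[n]$ we have $\mathbb Ef(O,y)=1$ and $\mathbb Ef(O,y)^2\le F$.*

*(b) If $\psi:[n]\to\mathbb R$ has mean zero, then $\mathbb E\big(\mathbb E[\psi(X)\mid O]\big)^2\le\frac Fn\,\mathbb E\psi(X)^2$.*

*Proof.* The law of $O$ is $p(v)=\frac1n\sum_x\mu(v-\alpha h_x)$, and $f(v,x)=\mu(v-\alpha h_x)/p(v)$ on its support. This gives $\mathbb Ef(O,y)=1$.

The function $(x,y)\mapsto\mathbb E[f(O,x)f(O,y)]$ is $G$-invariant. By double transitivity it takes a single value $m_0$ on the diagonal, and a single value $m_1\ge0$ off the diagonal. Part (a) follows from
$$m_0=\sum_{v:\,p(v)>0}\frac{\frac1n\sum_x\mu(v-\alpha h_x)^2}{p(v)}\le\sum_vF\nu(v)=F .$$
For (b), we have $\mathbb E[\psi(X)\mid O]=\frac1n\sum_xf(O,x)\psi(x)$. Since $\sum_x\psi(x)=0$, its second moment is $n^{-2}(m_0-m_1)\sum_x\psi(x)^2$. ∎

Part (b) extends from one column to arbitrary functions of many columns, at a loss which is only linear in their number.

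**Lemma 6.** *Let $U$ be $F$-smooth, fix $\alpha_1,\dots,\alpha_j$, and let $O=U+\sum_{i\le j}\alpha_ih_{X_i}$. Every real function $g$ satisfies*
$$\operatorname{Var}\big(\mathbb E[g(O)\mid X_1,\dots,X_j]\big)\le\frac{jF}n\,\mathbb Eg(O)^2 .$$

*Proof.* Let $\psi=\mathbb E[g(O)\mid X_1,\dots,X_j]-\mathbb Eg(O)$, and let $\psi_i=\mathbb E[\psi\mid X_{\le i}]-\mathbb E[\psi\mid X_{<i}]$. Then
$$\mathbb E\psi^2=\sum_i\mathbb E\psi_i^2\qquad\text{and}\qquad\mathbb E\psi^2=\sum_i\mathbb E[\psi_i\,g(O)].$$

Put $Q_i=U+\sum_{s=i}^j\alpha_sh_{X_s}$. The pair $(X_i,Q_i)$ is independent of $X_{<i}$. The vector $Q_i-\alpha_ih_{X_i}$ is independent of $X_i$, and it is $F$-smooth by (S2). For each value of $X_{<i}$, the function $\psi_i$ has mean zero in $X_i$. Hence Lemma 5(b) gives
$$\mathbb E\big(\mathbb E[\psi_i\mid X_{<i},Q_i]\big)^2\le\frac Fn\,\mathbb E\psi_i^2 .$$
Since $O$ is determined by $(X_{<i},Q_i)$, two applications of the Cauchy-Schwarz inequality yield
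$$\mathbb E\psi^2\le\sqrt{\tfrac Fn\,\mathbb Eg(O)^2}\ \sum_{i=1}^j\sqrt{\mathbb E\psi_i^2}\le\sqrt{\tfrac{jF}n\,\mathbb Eg(O)^2\;\mathbb E\psi^2}.\qquad∎$$

### C. Two observations

Define
$$\eta_T=4\rho\,e^{-\ell}\,(T\ln q+\ell+1)^2 .$$

**Theorem 1.** *Let $C$ be doubly transitive. Let $U\in V^{bT}$ and $U'\in V^{b'T}$ be independent, and $F$-smooth and $F'$-smooth respectively. For every $a\in[\frac12,1]$,*
$$I_T(U,U')\ge a\big(I_T(U)+I_T(U')\big)-\eta_T\,(FF')^a .$$

*Proof.* Take $M$, $\alpha_i$ and $S$ from Lemma 4, and let $S_j=\sum_{i\le j}\alpha_ih_{X_i}$. Put $O_j=U\oplus S_j$ and $O_j'=U'\oplus S_j$. These have the form required in Lemma 6, with each $\alpha_i$ repeated $b$ or $b'$ times. By (S2), they are $F$-smooth and $F'$-smooth respectively.

Fix $1\le j\le M$. Let $f$ and $f'$ be the functions of Lemma 5 for the pairs $(X_j,O_j)$ and $(X_j,O_j')$. Then $I(X_j;O_j)=\mathbb E\ln f(O_j,X_j)$, and similarly for $f'$.

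For $y\in[n]$, put $g=f(O_j,y)^a$ and $g'=f'(O'_j,y)^a$. By Lemma 5(a), Jensen's inequality and Hölder's inequality,
$$\mathbb Eg\le1,\qquad\mathbb Eg^2\le(\mathbb Ef(O_j,y))^{2-2a}\,(\mathbb Ef(O_j,y)^2)^{2a-1}\le F^{2a-1}.$$
The same bounds hold for $g'$, with $F'$ in place of $F$. Given $X_1,\dots,X_j$, the variables $g$ and $g'$ are independent. Their covariance is therefore the covariance of their conditional expectations, and Lemma 6 gives
$$\mathbb E[gg']\le1+\frac jn\sqrt{FF'\;\mathbb Eg^2\;\mathbb Eg'^2}\le1+\frac jn(FF')^a .$$
This holds for every $y$. Applying the Donsker-Varadhan inequality with $\Gamma=(ff')^a$, we get
$$I(X_j;O_j,O_j')\ge a\big(I(X_j;O_j)+I(X_j;O_j')\big)-\frac jn(FF')^a.\tag{2}$$

Now $I(X_j;O_j)=H(O_j)-H(O_{j-1})$, and the same identity holds for $O'_j$ and for the pair $(O_j,O_j')$. Write $J(Z)=H(Z\oplus S)-H(Z)$. Summing (2) over $j$ gives
$$J(U,U')\ge a\big(J(U)+J(U')\big)-\frac{M^2}n(FF')^a.\tag{3}$$

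It remains to replace $S$ by $W$. The vector $S+W$ is uniform on a coset of $V_0^T$. Hence, for $Z$ independent of $(S,W)$,
$$I_T(Z)-J(Z)=H(Z\oplus(S+W))-H(Z\oplus S)=I\big(W;Z\oplus(S+W)\big).$$
By data processing, this lies between $0$ and $D(S)\le\rho^2/n$. The theorem follows from (3), since $(M^2+2\rho^2)/n\le\eta_T$ and $FF'\ge1$. ∎

With $a=1$, the theorem says that a single shared shift can randomize several smooth vectors at once.

**Corollary 1.** *Let $U_1,\dots,U_K\in V^T$ be independent, with $U_i$ being $F_i$-smooth. Let $W$ be uniform on $V_0^T$ and independent of them. Then $Z=(U_1+W,\dots,U_K+W)\in V^{KT}$ satisfies*
$$D(Z)\le(K-1)\,\eta_T\,F_1\cdots F_K .$$

*Proof.* By Theorem 1 with $a=1$, property (S3) and induction,
$$H(Z)-\sum_iH(U_i)=I_T(U_1,\dots,U_K)\ge\sum_iD(U_i)-(K-1)\eta_TF_1\cdots F_K .$$
Let $W'$ be an independent uniform element of $V_0^{KT}$. Then $Z+W'$ has the same law as $(U_1,\dots,U_K)+W'$, so $H(Z+W')=\sum_i\big(H(U_i)+D(U_i)\big)$. Subtracting gives the claim. ∎

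## IV. The bounds

### A. A bound for all orders

**Theorem 2.** *If $C$ is doubly transitive, $\rho\ge2$ and $\ell\ge50$, then*
$$\bar R_1\le2\sigma\Big(1+\frac{13\ln\ell}{\ell}\Big)+1,\qquad\text{and}\qquad R_t\le(t+1)\bar R_1\quad\text{for all }t .$$

*Proof.* The second inequality is Lemma 2. For the first we may assume $\ln q\le\ell/2$, since otherwise $2\sigma>\rho$. Then $\eta_1\le16\rho\ell^2e^{-\ell}$.

Let $B_j$ be the ball of radius $j$ in $V$, and put $F_j=|B_{j+1}|/|B_j|$. Let $b=\lceil2\sigma\ell/(\ell-6\ln\ell)\rceil$. We have
$$\prod_{j=0}^{b-1}F_jF_{b-1-j}=|B_b|^2\le e^{2\sigma\ell},$$
so some $j$ satisfies $F_jF_{b-1-j}\le e^{\ell}/\ell^6$.

Let $U$ and $U'$ be independent and uniform on $B_j$ and $B_{b-1-j}$. By (S1) and Corollary 1, the pair $(U+W,U'+W)$ has deficiency at most $16\rho/\ell^4$. Subtracting the two components maps $V_0^2$ onto $V_0$, so data processing gives $D(U-U')\le16\rho/\ell^4$. Since $\|U-U'\|\le b-1$, Lemma 3 yields
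$$\bar R_1\le(b-1)+1+\sqrt8\,\rho/\ell^2 .$$
For $\ell\ge50$ we have $6\ln\ell\le\ell/2$, and hence $b-1\le2\sigma(1+12\ln\ell/\ell)$. Finally, $\sqrt8\,\rho/\ell^2\le\sqrt8\,\sigma/(\ell\ln2)\le2\sigma\ln\ell/\ell$. ∎

In particular, by (1),
$$\bar R_1\le6\sigma\quad\text{and}\quad R_t\le12\,t\sigma\qquad\text{whenever }\ell\ge50.\tag{4}$$

### B. Removing the constant for large orders

The factor $2$ above comes from the requirement $FF'<e^\ell$. With $a$ close to $\frac12$, Theorem 1 remains useful when each of $F$ and $F'$ is almost $e^\ell$. It then gives only a small gain, which we amplify by repeatedly doubling the number of queries. The following lemma restores smoothness after each doubling.

For $\beta>0$, put $\mathcal L(U)=H(U)-\beta\,\mathbb E\|U\|$.

**Lemma 7.** *Let $0\le\theta<\frac12$. Among all distributions on $V^{bT}$, the functional $\mathcal L(U)+\theta I_T(U)$ has a unique maximizer, and this maximizer is $e^{\beta/(1-2\theta)}$-smooth.*

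*Proof.* The functional equals
$$(1-\theta)H(U)+\theta H(U\oplus W)-\beta\,\mathbb E\|U\| .$$
It is continuous, strictly concave and $G$-invariant in the law of $U$. Hence it has a unique maximizer $\mu$, which is invariant.

The maximizer has full support. Otherwise, mixing in the uniform distribution with a small weight $\tau$ would increase the first term by order $\tau\ln(1/\tau)$, and decrease the others by at most $O(\tau)$.

Let $\tilde\mu(v)=\mathbb E\,\mu(v\oplus W)$ be the law of $U\oplus W$. By Lagrange multipliers,
$$(1-\theta)\ln\mu(v)+\theta\ln\tilde\mu(v)+\beta\|v\|\quad\text{does not depend on }v.\tag{5}$$
Let $\Lambda$ be the maximum of $|\ln\mu(v-\alpha h_x)-\ln\mu(v)|$ over all $v,\alpha,x$. Since $\tilde\mu$ is an average of translates of $\mu$, the corresponding maximum for $\tilde\mu$ is at most $\Lambda$. Thus (5) gives $(1-\theta)\Lambda\le\theta\Lambda+\beta$, that is, $\Lambda\le\beta/(1-2\theta)$. Take $\nu=\mu$ in Definition 4. ∎

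**Lemma 8.** *For all $\delta,\zeta\in(0,\frac14]$ there exist $T_0$ and $\ell_0$, depending only on $\delta$ and $\zeta$, with the following property. If $\ell\ge\ell_0$ and $\ln q\le\ell$, then for some $T\le T_0$ there is a random vector $U^*\in V^T$ with*
$$\mathbb E\|U^*\|\le\frac{T\sigma}{(1-2\delta)^2}\qquad\text{and}\qquad D(U^*)\le3\zeta\,T\sigma\ell .$$

*Proof.* Let $\beta=(1-2\delta)^2\ell$. Choose $N$ with $(1+\delta)^{-N}\le\zeta$, and put $\lambda=\delta2^{-N}$.

*The choice of $T$.* Let $\Psi(T)$ be the maximum of $\mathcal L$ over distributions on $V^T$. Then $0\le\Psi(T)\le T\sigma\ell$, and taking two independent copies shows that $\Psi(2T)\ge2\Psi(T)$. Thus $\Psi(T)/(T\sigma\ell)$ lies in $[0,1]$ and does not decrease when $T$ is doubled. By the pigeonhole principle there is $T=2^{jN}$, with $0\le j<\lceil1/(\lambda\zeta)\rceil$, such that
$$2^{-i}\Psi(2^iT)-\Psi(T)\le\lambda\zeta\,T\sigma\ell\qquad\text{for }0\le i\le N.\tag{6}$$
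This $T$ is bounded in terms of $\delta$ and $\zeta$. Write $L=T\sigma\ell$.

*The doubling.* For $0\le i\le N$ and $U\in V^{2^iT}$, define
$$\Phi_i(U)=\frac{2^{-i}\mathcal L(U)-\Psi(T)}{\lambda}+I_T(U).$$
Let $U_i$ maximize $\Phi_i$, and put $x_i=\Phi_i(U_i)/L$. By (6), the first term of $\Phi_i$ is at most $\zeta L$. Since also $I_T\le L$, we have
$$I_T(U_i)\ge(x_i-\zeta)L\qquad\text{and}\qquad x_i\le1+\zeta.\tag{7}$$

Maximizing $\Phi_i$ is the same as maximizing $\mathcal L+2^i\lambda I_T$, and $2^i\lambda\le\delta$. By Lemma 7, $U_i$ is $F$-smooth with $F=e^{(1-2\delta)\ell}$.

Let $i<N$, and let $U_i'$ be an independent copy of $U_i$. Apply Theorem 1 with $a=(1+\delta)/2$. For $\ell_0$ large enough, its error term satisfies
$$\eta_TF^{1+\delta}\le4\rho\,e^{-\delta\ell}(T\ell+\ell+1)^2\le\delta\zeta L,$$
because $L\ge\rho\ln2$. Hence $I_T(U_i,U_i')\ge(1+\delta)I_T(U_i)-\delta\zeta L$. We also have $\mathcal L(U_i,U_i')\ge2\mathcal L(U_i)$. Evaluating $\Phi_{i+1}$ at $(U_i,U_i')$ and using (7), we get $x_{i+1}\ge x_i+\delta(x_i-2\zeta)$. Equivalently,
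$$x_{i+1}-2\zeta\ge(1+\delta)(x_i-2\zeta).$$
Since $x_N\le1+\zeta$, it follows that $x_0\le2\zeta+(1+\delta)^{-N}\le3\zeta$.

*The conclusion.* Let $U^*$ maximize $\mathcal L$ on $V^T$. Then $D(U^*)=\Phi_0(U^*)\le x_0L\le3\zeta L$. Moreover, $\mathcal L(U^*)\ge0$ gives $\mathbb E\|U^*\|\le H(U^*)/\beta\le L/\beta$. ∎

**Theorem 3.** *For every $\epsilon>0$ there exists $t_0$ such that every doubly transitive linear code with $2\le\rho<n$, over any field $\mathbb F_q$, satisfies*
$$R_t\le(1+\epsilon)\,\frac{t\rho}{\log_q(n/\rho)}\qquad\text{for all }t\ge t_0 .$$

*Proof.* Fix an integer $K\ge4$, to be chosen in terms of $\epsilon$. Put $\delta=1/K$ and $\zeta=\delta^3/10$.

Since $R_t\le\rho$, we may assume $t\sigma<\rho$. Then $\ell>t\ln q$, and $\rho>t$ by (1). So $\ln q\le\ell$, and by increasing $t_0$ we may assume that $\ell$ and $\rho$ exceed any given function of $K$. In particular, assume $\ell\ge50$ and $\rho\ge1/\zeta$. Take $T$ and $U^*$ from Lemma 8, and let $L=T\sigma\ell=\ln|V^T|$.

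*A slowly growing ball.* We have
$$H(U^*)\ge T\ln|V_0|-D(U^*)\ge(1-4\zeta)L .$$
Let $j_0=\lfloor T\sigma(1-\delta)^{-1}(1-2\delta)^{-2}\rfloor$, and let $B_j$ denote balls in $V^T$. By Markov's inequality, $p=\Pr[U^*\in B_{j_0}]\ge\delta$. Moreover,
$$H(U^*)\le\ln2+p\ln|B_{j_0}|+(1-p)L .$$
Since $\ln2\le\zeta L$, these inequalities give $L-\ln|B_{j_0}|\le5\zeta L/\delta$. Consequently, one of the $\lceil\delta T\sigma\rceil$ radii $j=j_0,j_0+1,\dots$ satisfies
$$j\le j_0+\delta T\sigma\qquad\text{and}\qquad\ln\frac{|B_{j+1}|}{|B_j|}\le\frac{5\zeta\ell}{\delta^2}=\frac{\ell}{2K}.$$

*A shared shift.* Let $U_1,\dots,U_K$ be independent and uniform on $B_j$, and let $Z$ be as in Corollary 1. Then $D(Z)\le K\eta_Te^{\ell/2}$. Since $\sigma\ge\rho\ln2/\ell$ and $\ell$ is large,
$$\sqrt{\rho D(Z)/2}\le\rho\sqrt{2K}\,(T\ell+\ell+1)\,e^{-\ell/4}\le\sigma .$$
By (4), $\|Z\|\le Kj+R_T\le Kj+12T\sigma$. Lemma 3 and (1) now give
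$$\bar R_{KT}\le Kj+14T\sigma\le c(\delta)\,KT\sigma,\qquad c(\delta)=\frac1{(1-\delta)(1-2\delta)^2}+15\delta .$$

*The worst case.* By Lemma 2 and the monotonicity of $R_t$,
$$R_t\le\Big(\Big\lceil\frac t{KT}\Big\rceil+1\Big)\bar R_{KT}\le c(\delta)\,(t+2KT_0)\,\sigma .$$
Choose $K$ so that $c(\delta)\le1+\epsilon/2$, and then choose $t_0$ large enough. ∎

### C. Tightness

**Corollary 2.** *Every doubly transitive linear code with $2\le\rho<n$ satisfies, for all $t\ge1$,*
$$\tfrac18\min\{\rho,t\sigma\}\le R_t\le73\min\{\rho,t\sigma\}.$$
*Moreover, let $\tau=t/\log_q(n/\rho)$. As $t\to\infty$, uniformly over all such codes and all fields,*
$$(1-o(1))\,\frac{\tau}{1+\tau}\le\frac{R_t}\rho\le(1+o(1))\min\{1,\tau\}.$$

*Proof.* The denominator in Lemma 1 is at most $8\max\{t\ln q,\ell\}$, and it equals $(1+o(1))(t\ln q+\ell)$ as $t\to\infty$. This gives both lower bounds.

The first upper bound follows from $R_t\le\rho$ and (4) if $\ell\ge50$. If $\ell<50$, it follows from $R_t\le\rho\le\sigma\ell/\ln2\le73\sigma$. The second upper bound is Theorem 3 together with $R_t\le\rho$. ∎

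The last two bounds agree asymptotically when $\tau\to0$ or $\tau\to\infty$, and their ratio is always at most $2+o(1)$. The following examples show what cannot be improved.

**Example 1** (the constant 2)**.** For the binary code $RM(m-3,m)$ we have $\sigma\sim m/2$. The assignment $h_x\mapsto xx^{\mathsf T}$, for $x\in\mathbb F_2^m$, extends to a linear map from $V$ onto the symmetric $m\times m$ matrices. The norm $\|v\|$ is at least the rank of the image of $v$. The kernel of a uniform symmetric matrix has expected size less than $2$, so its expected rank is at least $m-1$. Hence $\bar R_1\ge(2-o(1))\sigma$.

**Example 2** (the threshold)**.** For the binary extended Hamming code of length $2^m$ we have $\sigma\to1$ and $R_t=\min\{t,m\}+1$ [5, Prop. 13]. Hence Theorem 3 requires $t_0\ge1/\epsilon$.

**Example 3** (the symmetry assumption)**.** The binary cycle code of the complete graph on $N\ge5$ vertices has $n=\binom N2$ and $\rho=N-1$, and it is preserved by a primitive permutation group. Its syndromes are the vertex sets of even size, and each column is a pair of vertices. Thus $R_t\ge R_1=\lfloor N/2\rfloor$, whereas $t\sigma=o(N)$ for fixed $t$. Double transitivity therefore cannot be weakened to primitivity.

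## V. Application to Reed-Muller and BCH codes

### A. Reed-Muller codes

The code $RM_q(r,m)$ is preserved by the affine group of $\mathbb F_q^m$, which is doubly transitive. Corollary 2 therefore determines all its generalized covering radii up to absolute constants, whenever its redundancy is at least two. We compare this with the two high-rate binary regimes of [5]. Below, $H_2$ is the binary entropy function.

**Corollary 3.** *Fix $\frac12<\gamma<1$. For $1\le t\le m$ and $m\to\infty$,*
$$R_t\big(RM_2(\lfloor\gamma m\rfloor,m)\big)=\Theta\big(t\,2^{mH_2(\gamma)}\,m^{-3/2}\big),$$
*with constants depending only on $\gamma$.*

*Proof.* Here $\rho=\Theta(2^{mH_2(\gamma)}m^{-1/2})$ and $\log_2(n/\rho)\sim(1-H_2(\gamma))m$. Apply Corollary 2. ∎

For fixed $t$, this shows that the lower bound in [5, Thm. 16] has the correct order. The upper bound there is larger by a factor of order $m^{3/2}$, and $\mu_t$ is larger by a factor of order $m$.

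For $RM_2(m-s,m)$ with fixed $s\ge3$ and fixed $t$, we have $\sigma\sim m^{s-2}/(s-1)!$. The bounds of [5, Thm. 15] place $R_t/(t\sigma)$ asymptotically between $1$ and $s-1$. Theorem 2 gives the upper bound $2+2/t$, independently of $s$. Theorem 3 gives $1+\epsilon$ for $t\ge t_0(\epsilon)$.

### B. BCH codes

Let $BCH(e,m)$ be the binary primitive narrow-sense BCH code of length $2^m-1$ and designed distance $2e+1$.

**Corollary 4.** *Fix $0<\gamma<1$, $\epsilon>0$ and $t\ge1$. Let $e=\lfloor2^{\gamma m}\rfloor$ and $m\to\infty$. Then*
$$R_t(BCH(e,m))\le(2+o(1))\frac{(t+1)e}{1-\gamma}.$$
*If $t\ge t_0(\epsilon)$, then*
$$R_t(BCH(e,m))\le(1+\epsilon+o(1))\frac{te}{1-\gamma}.$$
*If $\gamma<\frac12$, then $R_t(BCH(e,m))\ge(1-o(1))\,te/(1-\gamma)$.*

*Proof.* The extended code is affine-invariant [17], and hence doubly transitive. Its redundancy is at most $em+1$, so $\ell\to\infty$ and $\sigma\le(1+o(1))e/(1-\gamma)$. Puncturing does not increase $R_t$, so the upper bounds follow from Theorems 2 and 3.

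For $\gamma<\frac12$ and large $m$, the redundancy of $BCH(e,m)$ is exactly $em$ (see [7, Sec. 1]). The lower bound then follows from Lemma 1. ∎

Xiong, Yip and Zullo [7] prove the sharper bound $R_t\le(t+1)e-1$ under the condition $2^m>2((2e-1)!!)^{4t}$, which requires $te\log e=O(m)$. Corollary 4 allows $e$ to be any fixed power of the length below one. Its upper bounds include the range $e>2^{m/2}$, where the Weil bound on the dual weights gives no information.
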